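# Tight Spectrally-Normalized Bounds for Adversarially Robust Generalization of ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual networks (ResNets) are the usual architecture for adversarial training, and they are prone to robust overfitting. Xiao, Sun and Luo (2023) proved a spectrally-normalized robust generalization bound for ResNets whose sample complexity is quadratic in the depth and in the inverse margin. This paper studies how far that bound can be improved. For width $h$, depth $d$ and a margin-normalized spectral complexity $K$, their bound requires at least $dhK^2$ samples. We prove that
$$\min\{hK^2,\ h^{5/3}K^{2/3},\ h^2d\}$$
samples suffice, up to logarithmic factors. We also prove a matching lower bound under $\ell_2$ attacks when $K^2$ exceeds $h$ by a polylogarithmic factor. In this range the dependence on depth, width, weight norms and margin is therefore optimal. In particular, the depth can be removed, and the optimal exponent of the inverse margin for deep ResNets is $2/3$. Finally, we extend the upper bound to all bounded attacks and to neural ODEs.

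## 1 Introduction

Deep networks can be fooled by small perturbations of their inputs. Adversarial training reduces this weakness on the training set, but much of the gain is lost on test data (Madry et al., 2018; Rice et al., 2020). Most of these observations concern ResNets, so it is important to know how many samples control their robust loss.

Xiao, Sun and Luo (2023) extended the PAC-Bayes analysis of Neyshabur et al. (2018) to the exact robust margin loss. Their Theorem 9 treats the ResNet
$$z_1=W_1x,\qquad z_i=z_{i-1}+W_i\phi(z_{i-1})\quad(2\le i\le d),\tag{1}$$
where $\phi$ is the ReLU. Suppose that the inputs have norm of order one, that $W_1$ is orthogonal, and that every other $W_i$ is an orthogonal matrix divided by $d$. At margin $\gamma$, their bound requires about $d^2h^2/\gamma^2$ samples. It diverges with the depth, although the Lipschitz constant of the network stays below $e$. This leads to our question: which of the factors $d^2$, $h^2$ and $\gamma^{-2}$ are necessary?

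To state the answer, define
$$\Pi(f)=\prod_{i=2}^d(1+\|W_i\|_2),\qquad \Lambda(f)=\|W_1\|_2\,\Pi(f),\qquad F(f)=\frac{\|W_1\|_F}{\|W_1\|_2}+\sum_{i=2}^d\frac{\|W_i\|_F}{1+\|W_i\|_2}.$$

**Theorem (Informal).** *Consider $m$ samples of norm at most $B$ and attacks of radius $\epsilon$. Put $K=(B+\epsilon)\Lambda F/\gamma$. Up to logarithmic factors,*
$$\text{Robust Generalization Gap}\ \le\ \sqrt{\min\{hK^2,\ h^{5/3}K^{2/3},\ h^2d\}/m}.$$
*For $K^2\gg h$, this is attained under $\ell_2$ attacks.*

For the norms in the example, the optimal sample complexity is thus $h^2\min\{d,\gamma^{-2/3}\}$, up to logarithms.

**Technical Proof.** Cut the network into $T$ blocks and replace each block by the sum of its matrices. This causes an error of order $1/T$. We show that the error is itself a wide one-hidden-layer network, scaled by $1/T$, and we bound its covering number. The total cost is $h^2T+hK^2/T^2$. For the lower bound, we store about $h^2T$ bits in this second-order term. The attack retrieves a stored bit by supplying a probabilistically checkable proof, which the network verifies.

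Our contributions are the following.

1. We prove a robust generalization bound for ResNets that remains finite as the depth grows and has margin exponent $2/3$. It assumes no regularity of the weights across layers.
2. We prove a lower bound that matches it jointly in the depth, width, norms, margin and sample size.
3. We extend the upper bound to non-$\ell_p$ attacks and to continuous depth.

## 2 Related Work

**Adversarially Robust Generalization.** Yin et al. (2019) and Awasthi et al. (2020) studied the adversarial Rademacher complexity of linear and shallow models. Bounds for deep networks were obtained through all-layer margins (Wei and Ma, 2020), covers of the weight space (Xiao et al., 2026), PAC-Bayes analysis (Xiao, Sun and Luo, 2023), and uniform covers with entrywise $\ell_1$ norms (Xiao et al., 2024). These arguments pay for every layer separately. For example, the factor $(\sum_i a_i^{2/3})^3$ inherited from Bartlett et al. (2017) grows linearly in $d$ when the layer norms $a_i$ are of order $1/d$.

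**ResNets and Neural ODEs.** For the clean loss, E, Ma and Wang (2019) proved depth-free bounds using a weighted path norm. That norm multiplies the entrywise absolute values of the matrices, and it can be exponential in $\sqrt h$ when $\Pi\le2$. Marion (2023) studied the residual layers in (1). His bound is depth-free when the weights are Lipschitz across layers. It contains a term of order $h^2m^{-1/4}$, and he left the improvement of the width dependence to future work. Huang et al. (2026) also study bounds that connect discrete and continuous depth. We know of no earlier matching bounds for the robust loss of spectrally-normalized ResNets.

**Covering Numbers.** The accuracy $T^{-3/2}$ behind our exponent also occurs for randomized solvers of Lipschitz differential equations (Heinrich and Milla, 2008). Our key lemma treats each neuron at many scales, an idea that Daniely and Granot (2024) used for elementwise Lipschitz activations. We also use low-rank truncation as in Arora et al. (2018).

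**Probabilistically Checkable Proofs.** Encoding satisfiability as a search for adversarial inputs is familiar from computational hardness results (Katz et al., 2017). We use such an encoding for a statistical lower bound. It needs proofs of nearly linear length, which are due to Ben-Sasson and Sudan (2008) and Dinur (2007).

## 3 Preliminaries

### 3.1 Notations

Inputs lie in $\mathbb R^n$ with $n\le h$ and satisfy $\|x\|\le B$ almost surely. Vector norms are Euclidean unless marked otherwise. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The letter $C$ denotes an absolute constant that may change between occurrences.

The *log-size* of a cover is the logarithm of its cardinality. By doubling the radius, any cover can be moved inside the set it covers.

**ResNets.** In (1), $W_1\in\mathbb R^{h\times n}$ is nonzero and the other matrices are $h\times h$. The scores $f(x)$ are the first $k$ coordinates of $z_d$, where $2\le k\le h$. We write
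$$H(K)=\min\{hK^2,\ h^{5/3}K^{2/3},\ h^2d\}.$$

### 3.2 Standard Margin Loss and Robust Margin Loss

The margin of $f$ at $(x,y)$ is $f(x)[y]-\max_{j\ne y}f(x)[j]$. The robust margin is the infimum of the margin at $(x',y)$ over $\|x'-x\|\le\epsilon$. We write $L_\gamma(f)$ and $R_\gamma(f)$ for the probabilities that the margin and the robust margin, respectively, are at most $\gamma$. Their empirical versions on $m$ independent samples are $\hat L_\gamma(f)$ and $\hat R_\gamma(f)$.

## 4 Robust Generalization Bounds

**Theorem 1 (Main Result: Upper Bound).** *Fix a distribution and $d,h,B,\epsilon$. With probability at least $1-\delta$, every ResNet $f$ and every $\gamma>0$ satisfy*
$$R_0(f)-\hat R_\gamma(f)\le\sqrt{\frac{\ell^{C}H(K)+\ln(1/\delta)}{m}},$$
*where $K=(B+\epsilon)\Lambda(f)F(f)/\gamma$ and $\ell=\ln\big(8h\,\Pi(f)(1+K)\big)$.*

**Theorem 2 (Main Result: Lower Bound).** *There are absolute constants $c_0,C>0$ such that the following holds. Let $d\ge4$, $n=h$, $2\le k\le h$, $2\le F\le\sqrt h$ and $B,\epsilon,\Lambda,\gamma>0$. Put $K=(B+\epsilon)\Lambda F/\gamma$ and $\ell=\ln(16h(1+K))$. Assume that*
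$$h\ge\ell^C\qquad\text{and}\qquad \ell^C\sqrt h/K\le\epsilon/B\le c_0 .$$
*Then there is a distribution on $V\ge\ell^{-C}H(K)$ labelled points of norm at most $B$ with the following property. For every $m$, with probability at least $1-e^{-V/100}$, some ResNet with $\Pi(f)\le2$, $\Lambda(f)\le\Lambda$ and $F(f)\le F$ satisfies*
$$L_\gamma(f)=0\qquad\text{and}\qquad R_0(f)-\hat R_\gamma(f)\ge\frac1{14}\min\Big\{1,\sqrt{V/m}\Big\}.$$

**Remark.** Every ResNet has $1\le F(f)\le\sqrt h\,(1+\ln\Pi(f))$, so Theorem 2 covers essentially all values of $F$. At $F=\sqrt h$, the lower limit on $\epsilon$ is about $\ell^C\gamma/\Lambda$. This is a mild condition, since an attack of radius $\gamma/(4\Lambda)$ changes no margin by more than $\gamma/2$.

**Theorem 3 (Xiao, Sun and Luo, 2023, Theorem 9).** *For each $\gamma>0$, with probability at least $1-\delta$, every ResNet satisfies*
$$R_0(f)-\hat R_\gamma(f)\le O\left(\sqrt{\frac{(B+\epsilon)^2d^2h\ln(dh)\,\Phi(f)+\ln(dm/\delta)}{\gamma^2m}}\right),$$
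*where $\Phi(f)=\prod_{i=1}^d(1+\|W_i\|_2)^2\sum_{i=1}^d\|W_i\|_F^2/(1+\|W_i\|_2)^2$.*

**Comparison with the Existing Robust Generalization Bound.** Cauchy–Schwarz gives $\Lambda^2F^2\le d\,\Phi$. Theorem 3 therefore needs at least $dhK^2$ samples to be informative. Apart from $\ell^C$, Theorem 1 saves a factor of at least
$$d\cdot\max\{1,(K^2/h)^{2/3}\}.$$
In the range of Theorem 2, only logarithmic improvements remain possible.

## 5 Analysis of Adversarially Robust Generalization

**Depth ($d$).** When $K^2\ge h$, we have $H(K)=h^2\min\{d,(K^2/h)^{1/3}\}$. Parameter counting is therefore optimal up to depth $(K^2/h)^{1/3}$. Beyond that depth, more layers with the same total norms do not increase the sample complexity, up to logarithms.

**Margin ($\gamma$) and Spectral Complexity ($\Lambda F$).** Xiao, Sun and Luo suggest that robust overfitting reflects the growth of the margin-normalized spectral complexity. For deep ResNets with $K^2\gg h$, the worst-case gap does grow with this quantity, but at the rate $K^{1/3}$. Their bound grows at least linearly in $K$.

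**Width ($h$).** The width factor in Theorem 2 cannot in general be obtained without the attack. The path-norm argument of E, Ma and Wang (2019) gives the following clean bound.

**Proposition 4.** *Let $k=2$, and fix $\Lambda,\gamma>0$. With probability at least $1-\delta$, every ResNet with $\Pi(f)\le2$, $F(f)\le2$ and $\Lambda(f)\le\Lambda$ satisfies*
$$L_0(f)-\hat L_\gamma(f)\le C\sqrt{\big((B\Lambda/\gamma)^2+\ln(1/\delta)\big)/m}.$$

For this class, $O(K^2)$ samples control the clean gap. At large depth, the robust gap needs about $h^{5/3}K^{2/3}$ samples, which is much larger when $h\ll K^2\ll h^{5/2}$.

## 6 Main Challenge and Proof Sketch

### 6.1 Covering Framework

If two score functions are uniformly close, so are their robust margins. This is the observation behind Lemma 5 of Xiao, Sun and Luo (2023). It reduces Theorem 1 to the following estimate.

**Lemma 5.** *Let $\Pi,F\ge1$ and $0<\eta\le1/2$. Put $\kappa=F/\eta$ and $\ell=\ln(8h\Pi\kappa)$. The maps $x\mapsto z_d(x)/\Lambda(f)$ with $\Pi(f)\le\Pi$ and $F(f)\le F$ have an $\eta$-cover of log-size at most $\ell^CH(\kappa)$ in the norm $\sup_{\|x\|\le1}\|\cdot\|$. The case $d=\infty$, meaning the union over all finite depths, is allowed.*

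### 6.2 Main Challenge

Suppose that a block of layers receives the state $y$. Its output is
$$y+\Big(\sum_iW_i\Big)\phi(y)+\sum_iW_i\big[\phi(z_{i-1})-\phi(y)\big].\tag{2}$$
The middle term needs only one matrix. Discarding the last term in each of $T$ blocks causes a total error of order $1/T$, which leads to log-size about $h^2/\eta$. To do better, we must keep that term.

**Problem 1.** *How can the last term of (2) be covered, uniformly over the input, at a cost independent of the number of layers?*

The ReLU is not smooth, so a Taylor expansion does not help. Our solution has two steps. First, we cover the trajectory coarsely, at accuracy $T\eta$. This makes each increment $z_{i-1}-y$ a linear function of known features, up to error $O(\eta)$. Second, we cover the resulting one-hidden-layer network with the lemma below.

### 6.3 Covering the Second-Order Term

We use two published results. A set is *$t$-shattered* by a function class if there are levels $r_q$ such that every choice between $G(q)\le r_q$ and $G(q)\ge r_q+t$ on the set is realized by some $G$ in the class.

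**Fact A** (dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986). If $\|a_1\|,\dots,\|a_p\|\le1$, then $\{(\langle w,a_i\rangle)_{i\le p}:\|w\|\le r\}$ has a sup-norm $t$-cover of log-size at most $C(r/t)^2\ln(2p)$.

**Fact B** (Rudelson and Vershynin, 2006, Eq. (1.4)). Let $0<t\le1$ and $0<a<1$. A class of $[-1,1]$-valued functions on a finite set $\mathcal Q$ has a sup-norm $t$-cover of log-size at most $Cv\ln^{1+a}(2|\mathcal Q|/t)$. Here $v$ is the largest size of an $(at/C)$-shattered set.

**Lemma 6 (Key Lemma).** *Let $\mathcal Q$ be a finite set with $|\mathcal Q|\ge3$, and let $F\ge1$. For $q\in\mathcal Q$ and $b\in[T]$, fix vectors $u_q$ and $a_{qb}$ of norm at most one. Also fix maps $\psi_{qb}:\mathbb R^h\to\mathbb R^h$ that act on coordinate $j$ by a 1-Lipschitz function $\psi_{qbj}$ vanishing at zero. Let $\mathcal H$ consist of the functions*
$$q\mapsto u_q^\top U\,\psi_{qb}(Ma_{qb})$$
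*with*
$$b\in[T],\qquad \|U\|_2\le1,\qquad \|U\|_F,\|M\|_F\le F,\qquad \max_q\|Ma_{qb}\|\le1.$$
*For $0<\xi\le1$, the convex hull of $\mathcal H$ has a sup-norm $\xi$-cover of log-size at most*
$$\frac{F^2\ln|\mathcal Q|}{\xi^2}\,\ln^C\!\Big(\frac{8ThF\ln|\mathcal Q|}{\xi}\Big).$$

*Proof.* Restrict to $p$ elements of $\mathcal Q$, and let $\sigma\in\{\pm1\}^p$ be uniform. We first bound $\mathbb E\sup_{G\in\mathcal H}\langle\sigma,G\rangle$.

Let $v_j$ be column $j$ of $U$ and $w_j$ row $j$ of $M$. Put
$$\alpha_j=(\langle v_j,u_q\rangle)_q,\qquad \beta_j=(\langle w_j,a_{qb}\rangle)_q,\qquad n_j=\|\alpha_j\|+\|\beta_j\|.$$
Let $r_j$ be the least number of the form $2^ih^{-1/2}$, $i\ge0$, that is at least $\max\{\|v_j\|,\|w_j\|\}$. It takes at most $2+\log_2(F\sqrt h)$ possible values. The hypotheses give $\sum_jr_j^2\le9F^2$ and $\sum_jn_j^2\le4p$. Hence
$$\sum_jr_jn_j\le6F\sqrt p.\tag{3}$$

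For each level $l\ge1$, each $b$ and each possible radius $r$, fix the two covers of radius $2^{-l-1}r$ that Fact A provides for $(u_q)_q$ and $(a_{qb})_q$. Approximate $\alpha_j$ in the cover for $r=r_j$. Then move each coordinate towards zero by $2^{-l-1}r_j$, stopping at zero. The result $\alpha_j^l$ satisfies, coordinatewise,
$$|\alpha_j^l|\le|\alpha_j|,\qquad|\alpha_j^l-\alpha_j|\le2^{-l}r_j.$$
Define $\beta_j^l$ in the same way, and set $\alpha_j^0=\beta_j^0=0$.

Write $G=\sum_jg_j$ with $g_j(q)=\alpha_j(q)\psi_{qbj}(\beta_j(q))$. Define $g_j^l$ by the same formula from $\alpha_j^l$ and $\beta_j^l$. Then $|g_j-g_j^l|\le2^{-l}r_j(|\alpha_j|+|\beta_j|)$ coordinatewise, so
$$\|g_j-g_j^l\|\le2^{-l}r_jn_j,\qquad \|g_j^l-g_j^{l-1}\|\le3\cdot2^{-l}r_jn_j.$$

The vector $g_j^l-g_j^{l-1}$ is determined by $b,j,r_j$ and four cover elements. It therefore lies in a fixed set of log-size at most $C4^l\ln(2pThF)$. Let $Z_l$ be the maximum of $|\langle\sigma,g\rangle|/\|g\|$ over the nonzero members $g$ of that set. The subgaussian maximal inequality gives
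$$\mathbb EZ_l\le C2^l\sqrt{\ln(2pThF)}.$$
Telescoping up to $l^*=\lceil\log_2\sqrt p\rceil$, and applying Cauchy–Schwarz to the remainder, gives
$$\langle\sigma,g_j\rangle\le r_jn_j\Big(1+3\sum_{l=1}^{l^*}2^{-l}Z_l\Big).$$
With (3), we obtain $\mathbb E\sup_G\langle\sigma,G\rangle\le CF\sqrt p\,\ln^{3/2}(2pThF)$.

The supremum is unchanged on passing to the convex hull. If the hull $t$-shatters these $p$ elements, its expectation is at least $pt/2$. For $t\le1$, this implies $p\le C(F/t)^2\ln^3(2ThF/t)$. All functions in the hull are bounded by one. Fact B with $a=1/\ln\ln(16|\mathcal Q|/\xi)$ now proves the lemma. ∎

### 6.4 Storing Information in the Second-Order Term

We outline the lower bound, whose proof is in Appendix A.3. Over $T$ layers, the network writes $T$ different feature vectors of norm about $1/T$ into the same coordinates. It reads each one through the ReLU before overwriting it. This implements a table with about $hT$ entries, each a codeword of about $h$ bits. The norm constraints allow the retrieved codeword to have norm about $Fh^{-1/2}T^{-3/2}$.

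Reading a single coordinate of the codeword would lose a further factor $\sqrt h$. Instead, the attack supplies a copy of the whole codeword, together with a proof that the requested bit is one. The network compares the copy with the table and checks the proof, losing only logarithmic factors. Setting $Fh^{-1/2}T^{-3/2}$ equal to $\gamma/(B\Lambda)$ gives $T\approx(K^2/h)^{1/3}$.

## 7 Extension of the Main Result

**Extension to Non-$\ell_p$ Attacks.** Let the attack choose $x'$ from any fixed nonempty set $A(x)$ inside the ball of radius $D$, with the usual measurability assumption. This includes $\ell_p$ attacks, with $D=B+\epsilon\max\{1,n^{1/2-1/p}\}$.

**Extension to Neural ODEs.** Consider $z(0)=W_1x$ and $\dot z=W(t)\phi(z)$ on $[0,1]$, where $W$ is only assumed to be integrable. Put
$$\Pi=\exp\int_0^1\|W(t)\|_2\,dt,\qquad \Lambda=\|W_1\|_2\Pi,\qquad F=\frac{\|W_1\|_F}{\|W_1\|_2}+\int_0^1\|W(t)\|_F\,dt.$$

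**Theorem 7.** *Theorem 1 holds for these attacks with $D$ in place of $B+\epsilon$. It also holds for neural ODEs, with $H(K)=\min\{hK^2,h^{5/3}K^{2/3}\}$.*

## 8 Conclusion

**Limitation.** The lower bound concerns guarantees that hold for all networks in a norm class, as Theorem 3 does. It says nothing about a particular training algorithm. We do not claim tightness for $K^2<h$ or for attack radii outside the range of Theorem 2. The logarithmic factor is not optimized, and it contains $\ln\Pi$, which can be of order $d$ when the residual layers are large.

Within that range, the robust sample complexity of spectrally-normalized ResNets is $h^2\min\{d,(K^2/h)^{1/3}\}$, up to logarithmic factors. Both the upper and the lower bound come from the second-order interaction between residual layers.

## Appendix A: Proof of Theorems

### A.1 Proof of Lemma 5

We first show how to cover a trajectory by successive approximation. Let $\mathcal Y$ be the set of arrays of vectors of norm at most 2, indexed by a fixed finite set. The norm of an array is the largest norm of an entry.

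**Lemma 8.** *Suppose that each member $w$ of a family has a target $y^w\in\mathcal Y$ and a map $\Gamma_w$ with*
$$\|\Gamma_w(y)-y^w\|\le\tfrac12\|y-y^w\|+r\qquad\text{for all }y\in\mathcal Y.$$
*Suppose that for each fixed $y$, the set $\{\Gamma_w(y)\}_w$ has an $r$-cover of log-size at most $\mathcal E$. Then the targets have a $5r$-cover in $\mathcal Y$ of log-size at most $\mathcal E\lceil\log_2(1+2/r)\rceil$.*

*Proof.* Start from the zero array. Repeatedly apply $\Gamma_w$, replace the result by a nearest cover element, and project each entry onto the ball of radius 2. The errors satisfy $e_0\le2$ and $e_{t+1}\le e_t/2+2r$, so $e_t\le2^{1-t}+4r$. At most $e^{t\mathcal E}$ arrays can be reached in $t$ steps. ∎

Next we treat a *stack*, meaning a composition of any number of residual layers.

**Lemma 9.** *Let $F\ge1$, $0<\eta\le1/2$, $\kappa=F/\eta$ and $\ell=\ln(8h\kappa)$. The stacks with $\sum_i\|W_i\|_2\le1/2$ and $\sum_i\|W_i\|_F\le F$ have a uniform $\eta$-cover on the unit ball of log-size at most $\ell^C\min\{h\kappa^2,h^{5/3}\kappa^{2/3}\}$.*

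*Proof.* Since $\sum_i\|W_i\|_F\le\sqrt h/2$, we may assume $F\le\sqrt h$. Write $z_0=x$. On the unit ball, every $z_i$ has norm at most 2 and is 2-Lipschitz in $x$. After rescaling $\eta$ by a constant, it is therefore enough to find a $C\eta$-cover on an $\eta$-net $X$ of the ball.

Let $\mathcal U$ be a $1/2$-net of the unit sphere, so that $\|v\|\le2\max_{u\in\mathcal U}|\langle u,v\rangle|$. We can take $\ln|X|+\ln|\mathcal U|\le Ch\ell$.

Discard zero layers, and give layer $i$ the weight
$$\mu_i=\|W_i\|_2+\|W_i\|_F/(2F),\qquad\text{so that}\quad\sum_i\mu_i\le1.$$
To form the *$T$-partition*, scan the layers in order and close a part as soon as its weight exceeds $1/T$. This gives at most $T$ parts, and we add empty parts to make exactly $T$. Each part, with its last layer removed, has weight at most $1/T$. The *trajectory* is the array consisting of the states entering the $T$ parts and the final state, for all $x\in X$.

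**Step 1: a coarse cover.** Let $\eta\le\xi\le1$ and $S=\lceil1/\xi\rceil$. Call the parts of the $S$-partition *cells*, and let $y^*$ be its trajectory. For a layer $i$ in cell $c$, we have $\|z_{i-1}-y_c^*\|\le2\xi$.

Let $A_c$ be the sum of the matrices in cell $c$, and define
$$\Gamma(y)_{c'}(x)=x+\sum_{c<c'}A_c\phi(y_c(x)).$$
Then $\|\Gamma(y)-y^*\|\le\frac12\|y-y^*\|+\xi$.

Round the weight of cell $c$ up to a positive multiple $\bar\mu_c$ of $1/S$. There are at most $S^S$ possible outcomes, and $\sum_c\bar\mu_c\le2$. Fix the outcome and $y$. For $u\in\mathcal U$,
$$u^\top\sum_{c<c'}A_c\phi(y_c(x))=\sum_c\Big\langle \frac{A_c}{\sqrt{\bar\mu_c}},\ \mathbf 1[c<c']\sqrt{\bar\mu_c}\;u\,\phi(y_c(x))^\top\Big\rangle .$$
Since $\|A_c\|_F\le2F\bar\mu_c$, the left arguments have total squared norm at most $8F^2$. The right arguments do not depend on the stack and have total squared norm at most 8.

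Apply Fact A over the triples $(x,c',u)$, and then Lemma 8. The cell trajectories have a $C\xi$-cover of log-size at most
$$\ell^ChF^2/\xi^2.\tag{4}$$
Taking $\xi=\eta$ proves the bound $\ell^Ch\kappa^2$.

**Step 2: linear increments.** We may now assume $\kappa^2\ge h$. Put $T=\lfloor(\kappa^2/h)^{1/3}\rfloor$ and $\xi=T\eta$. Since $F\le\sqrt h$, we have $\xi\le1$. Use the cells of Step 1 for this $\xi$. Call the parts of the $T$-partition *blocks*, and from now on let $y^*$ be the block trajectory. Write $b(i)$ and $c(i)$ for the block and the cell of layer $i$.

Let $\bar\mu_{bc}$ be the total weight of the layers in block $b$ and cell $c$, omitting the last layer of the block, rounded up to a multiple of $1/(ST)$. At most $S+T$ of these numbers are nonzero, and $\sum_c\bar\mu_{bc}\le2/T$. There are at most $e^{C(S+T)\ell}$ such arrays.

Group the stacks by this array and by a nearest element $\tilde y$ of the cover (4). We work within one group. For a layer $i$ in block $b$, put
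$$\Delta_i(x)=\sum_{i'<i,\ b(i')=b}W_{i'}\,\phi(\tilde y_{c(i')}(x)).$$
The layers in this sum have total weight at most $1/T$. Therefore
$$\|\Delta_i\|\le2/T,\qquad\|z_{i-1}-y_b^*-\Delta_i\|\le C\xi/T=C\eta.\tag{5}$$

Let $A_{ic}$ be the sum of the matrices in $\Delta_i$ that belong to cell $c$, so that $\|A_{ic}\|_F\le2F\bar\mu_{bc}$. Put $s_{bc}=\sqrt{T\bar\mu_{bc}/8}$. With the convention $0/0=0$, define a stacked vector and a row of matrix blocks by
$$a_b(x)=\big(s_{bc}\,\phi(\tilde y_c(x))\big)_c,\qquad M_i=\frac T8\big[A_{ic}/s_{bc}\big]_c .$$
The features $a_b(x)$ are the same throughout the group, and
$$\|a_b(x)\|\le1,\qquad\|M_i\|_F^2\le\frac{TF^2}2\sum_c\bar\mu_{bc}\le F^2,\qquad M_ia_b(x)=\frac T8\Delta_i(x).\tag{6}$$

**Step 3: a fine cover.** Define
$$\Gamma(y)_{b'}(x)=x+\sum_{i:\,b(i)<b'}W_i\,\phi\big(y_{b(i)}(x)+\Delta_i(x)\big).$$
By (5), $\|\Gamma(y)-y^*\|\le\frac12\|y-y^*\|+C\eta$.

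Fix $y$. For a triple $q=(x,b',u)$, put $u_q=u$, $a_{qb}=a_b(x)$ and
$$\psi_{qb}(t)=\mathbf 1[b<b']\,\frac T8\Big[\phi\big(y_b(x)+8t/T\big)-\phi\big(y_b(x)\big)\Big].$$
If $A'_b$ is the sum of the matrices in block $b$, then
$$u^\top\Gamma(y)_{b'}(x)=u^\top\Big(x+\sum_{b<b'}A'_b\phi(y_b(x))\Big)+\frac{16}T\sum_i\mu_i\,u^\top\frac{W_i}{2\mu_i}\,\psi_{q\,b(i)}\big(M_ia_{q\,b(i)}\big).$$

For the first term, cover each $A_b'$ to spectral accuracy $\eta/T$. The volumetric bound gives total log-size $Ch^2T\ell$.

For the second term, $W_i/(2\mu_i)$ has spectral norm at most one and Frobenius norm at most $F$. By (5), (6) and $0\in\mathcal H$, the sum over $i$ lies in the convex hull of Lemma 6. A $\xi$-cover of that hull gives accuracy $16\eta$ for this term, with log-size at most $\ell^ChF^2/\xi^2$.

Apply Lemma 8 and take the union over all groups. We obtain a $C\eta$-cover of log-size at most
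$$\ell^C\big(h^2T+h\kappa^2/T^2\big)\le\ell^Ch^{5/3}\kappa^{2/3}.\qquad∎$$

*Proof of Lemma 5.* Cut the network into pieces. The first layer is one piece, and so is each residual layer with $\|W_i\|_2>1/4$. Group each run of the remaining layers greedily into stacks of total spectral norm at most $1/2$. Every stack except the last in its run has total spectral norm above $1/4$. Hence there are at most $J=\lceil C(1+\ln\Pi)\rceil$ pieces, and we pad with identity maps to get exactly $J$.

Divide each piece by its factor in the product $\Lambda(f)$. The normalized pieces are 1-Lipschitz and fix zero. By positive homogeneity, their composition is $z_d/\Lambda(f)$. If each piece is replaced by another normalized piece within $\eta/J$ on the unit ball, the composition changes by at most $\eta$.

Each stack has total Frobenius norm at most $2F$. Lemma 9 and a grid for the normalizing scalar cover these pieces.

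Every other piece is described by at most one scalar in $[0,1]$ and a matrix with spectral norm at most one and Frobenius norm at most $F$. Deleting singular values below $t$ leaves rank $r\le\min\{h,F^2/t^2\}$. Covering the two factors of this low-rank matrix gives accuracy $3t$ with log-size $Chr\ln(3/t)$. Take $t=\eta/(CJ)$ and note that
$$h\min\{h,\kappa^2\}\le\min\{h\kappa^2,h^{5/3}\kappa^{2/3}\}.$$
Since $J\le C\ell$, this proves the first two bounds, simultaneously for all depths.

For the third bound, treat each layer as a piece and cover it to accuracy $\eta/d$. The total log-size is $Ch^2d\ln(3d/\eta)$. This bound is needed only when $d\le\kappa^{2/3}$, and then the logarithm is $O(\ell)$. ∎

### A.2 Proof of Theorems 1 and 7

Let $D$ bound the norm of all attacked inputs. In Theorem 1, $D=B+\epsilon$.

For integers $a,b\ge0$ and $c\ge1$, fix the cover $\mathcal N_{abc}$ given by Lemma 5 for $(\Pi,F,\eta)=(2^a,2^b,2^{-c})$. For $g\in\mathcal N_{abc}$, let $E_g$ be the event that the scores $x'\mapsto g(x'/D)$ have robust margin at most $2^{1-c}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all these events satisfy
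$$\mathbb P(E_g)-\hat{\mathbb P}(E_g)\le\sqrt{\frac{\ln|\mathcal N_{abc}|+a+b+c+3+\ln(1/\delta)}{2m}}.\tag{7}$$

Given $f$ and $\gamma$, put $\eta=\gamma/(4D\Lambda(f))$. If $\eta>1/2$, every margin is below $\gamma$. Then $\hat R_\gamma(f)=1$ and there is nothing to prove.

Otherwise $K\ge1/2$. Choose the least $a,b,c$ with $2^a\ge\Pi(f)$, $2^b\ge F(f)$ and $2^{-c}\le\eta$. Then $2^{b+c}\le16K$ and $a+b+c\le C\ell$.

By homogeneity, the scores of some $g\in\mathcal N_{abc}$ at $x'/D$ are within $2^{-c}$ of $f(x')/(D\Lambda(f))$ for all $\|x'\|\le D$. The two robust margins differ by at most $2^{1-c}$. Hence $R_0(f)\le\mathbb P(E_g)$ and $\hat{\mathbb P}(E_g)\le\hat R_\gamma(f)$. Now (7) and Lemma 5 give the bound.

For a neural ODE, divide $[0,1]$ into equal intervals and let the residual matrices be the integrals of $W$ over them. As the mesh tends to zero, the averaged weights converge to $W$ in $L^1$. Thus $\Pi$, $\Lambda$ and $F$ converge to their continuous versions. Grönwall's inequality gives uniform convergence of the ResNets to the flow on the unit ball.

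A finite union of closed balls is closed. So Lemma 5, with $d=\infty$ and parameters $2\Pi,2F$, also covers the normalized flows. The argument above then applies unchanged. ∎

### A.3 Proof of Theorem 2

Write $d_H$ for relative Hamming distance. We use two more published results.

**Fact C** (Spielman, 1996). There are absolute constants $A\in\mathbb N$ and $\theta\in(0,1)$ such that for every $N$ there is a linear code $E:\{0,1\}^N\to\{0,1\}^{AN}$ with relative distance at least $\theta$ and an encoding circuit of size $O(N)$. We may assume that each codeword begins with its message.

**Fact D** (quasilinear assignment testers; Dinur, 2007, building on Ben-Sasson and Sudan, 2008). For every satisfiable Boolean circuit of size $s\ge3$, counting inputs, there is a CNF formula in its inputs and auxiliary variables with these properties:

- It has at most $s\ln^Cs$ clauses, each with at most $C$ literals.
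- Every accepted input extends to a satisfying assignment.
- An assignment whose input part is at relative distance $\rho$ from the accepted inputs violates at least a $\rho/C$ fraction of the clauses.

The CNF form follows by writing each constant-size constraint of the tester as a bounded number of clauses.

By scaling, take $B=1$, and let $c_0=\sqrt\theta/20$. Let $N\ge2$ and $T\ge1$ be powers of two with $NT\le hK$, to be chosen in Step 5. Put
$$q=\log_2(NT),\qquad p=q+\log_2N,\qquad N'=2AN.$$
We write $X\lesssim Y$ for $X\le\ell^CY$. In particular, $p,q\lesssim1$.

We construct $V=N^2T$ points $x_{\alpha j}$, indexed by $\alpha\in\{0,1\}^q$ and $j\in[N]$, all with label 1. For any choice of messages $\xi^\alpha\in\{0,1\}^N$, we then construct a network in the stated class such that
$$\text{the robust margin at }x_{\alpha j}\text{ is negative if }\xi_j^\alpha=1\text{ and exceeds }\gamma\text{ if }\xi^\alpha_j=0.\tag{8}$$
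All its clean margins will exceed $\gamma$.

**Step 1: the formula and the points.** An *encoding* of $\xi\in\{0,1\}^N$ is a string $(r,r\oplus E(\xi))\in\{0,1\}^{N'}$, where $r$ is arbitrary. Encodings of different messages are at relative distance at least $\theta/2$.

Regard $(\alpha,j)$ as a string of $p$ bits. Call a pair $(\mathbf a,\mathbf c)$ *valid* if $\mathbf a=E(\alpha,j)$ for some $(\alpha,j)$, and $\mathbf c$ encodes a message whose $j$th bit is one.

A circuit of size $O(Np)$ can take $N'$ copies of $\mathbf a$ and $Ap$ copies of $\mathbf c$, check that the copies agree, and check validity. The two halves of its input have equal length. Apply Fact D and identify the copies. We obtain a formula with $M\lesssim N$ clauses in variables $(\mathbf a,\mathbf c,\pi)$. Valid pairs extend to satisfying assignments. If an assignment violates a fraction $\nu$ of the clauses, then some valid pair satisfies
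$$d_H(\mathbf a,\mathbf a^*)+d_H(\mathbf c,\mathbf c^*)\le C\nu.\tag{9}$$

Discard unused auxiliary variables. Let $\omega$ be the average of three distributions on the variables: uniform on $\mathbf a$, uniform on $\mathbf c$, and proportional to the number of occurrences in the formula. A variable $v$ then occurs at most $CM\omega_v$ times.

The input has one coordinate $x_0$ and one coordinate $x_v$ for each variable. Any further coordinates are unused. Introduce the rescaled coordinates
$$t_0=2x_0,\qquad t_v=2\sqrt{Ap}\;x_v\quad(v\in\mathbf a),\qquad t_v=\frac{x_v}{\epsilon\sqrt{\omega_v}}\quad(v\in\mathbf c\cup\pi).$$
The point $x_{\alpha j}$ has $t_0=1$, $t_{\mathbf a}=E(\alpha,j)$, and all other coordinates zero. Its norm is less than one. Since $\sum_v\omega_v=1$, an attack can write any Boolean string into $(t_{\mathbf c},t_\pi)$.

After any attack, $|t_0-1|\le2c_0\le0.1$, and $\bar t=t/t_0$ satisfies
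$$\|\bar t_{\mathbf a}-E(\alpha,j)\|\le8c_0\sqrt{Ap}.$$
So the Boolean string $\mathbf a$ nearest to $\bar t_{\mathbf a}$ satisfies
$$d_H(\mathbf a,E(\alpha,j))\le256c_0^2<\theta.\tag{10}$$

**Step 2: the table.** Given the messages, choose encodings $\mathbf c^\alpha$ of $\xi^\alpha$ with independent uniform masks $r^\alpha$. Put
$$\zeta^\alpha=\mathbf 1-2\mathbf c^\alpha\in\{\pm1\}^{N'},\qquad\hat\zeta_s=2^{-q}\sum_\alpha(-1)^{\langle s,\alpha\rangle}\zeta^\alpha\quad(s\in\{0,1\}^q).$$
Split $\{0,1\}^q$ into groups $G_1,\dots,G_T$ of size $N$. Let $Z_i$ be the matrix with columns $\hat\zeta_s$, $s\in G_i$.

The top half of the matrix $[\zeta^\alpha]_\alpha$ consists of independent uniform signs, and so does the bottom half. For either half $Z$ of $Z_i$ and fixed unit vectors $u,v$, the number $u^\top Zv$ is therefore a Rademacher sum. Its variance is $1/(NT)$, by orthogonality of the characters. Hoeffding's inequality and a union bound over $1/4$-nets and the $2T$ halves show that some choice of masks gives
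$$\max_i\|Z_i\|_2\le C\sqrt{\frac{N+\ln T}{NT}}\lesssim T^{-1/2}.\tag{11}$$
Fix these masks.

For the first $q$ variables of $\mathbf a$, put
$$\hat\alpha_v=\phi(2\bar t_v-\tfrac12)-\phi(2\bar t_v-\tfrac32).$$
This equals the bit nearest to $\bar t_v$ whenever $\bar t_v$ is within $1/4$ of a bit.

Let $(\vartheta_0,\vartheta_1,\vartheta_2,\dots)=(1,-3,4,-4,4,\dots)$. Then $\sum_{e=0}^q\vartheta_e\phi(i+1-e)=(-1)^i$ for $i=0,\dots,q$. Define
$$Y(\hat\alpha)=\sum_s\hat\zeta_s\sum_{e=0}^q\vartheta_e\,\phi(\langle s,\hat\alpha\rangle+1-e).\tag{12}$$
By Fourier inversion, $Y(\alpha)=\zeta^\alpha$ for every Boolean $\alpha$.

**Step 3: the penalty.** Give the literals of a variable $v$ the real values $\bar t_v$ and $1-\bar t_v$. Define
$$P(\bar t)=\sum_v\omega_v\operatorname{dist}(\bar t_v,\{0,1\})+\frac1M\sum_{\text{clauses}}\phi\Big(1-\sum\text{literals}\Big)+\frac1{N'}\sum_{v\in\mathbf c}\big|1-2\bar t_v-Y_v(\hat\alpha)\big|.$$
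If $\xi_j^\alpha=1$, the attack on $x_{\alpha j}$ can write $\mathbf c^\alpha$ and a satisfying $\pi$. This gives $P=0$.

Conversely, let $\nu=c_1/p$ for a small absolute constant $c_1>0$, and suppose that an attack on $x_{\alpha j}$ achieves $P\le\nu$. Round $\bar t$ to a Boolean assignment $(\mathbf a,\mathbf c,\pi)$. For each violated clause, its ReLU term and the rounding errors of its literals sum to at least one. The first two sums in $P$ therefore bound the violated fraction by $C\nu$. Take a valid pair $(\mathbf a^*,\mathbf c^*)$ as in (9). If $c_1$ is small enough, the following statements hold in turn.

1. We have $d_H(\mathbf a,\mathbf a^*)<1/(Ap)$, so $\mathbf a=\mathbf a^*$ is a codeword. By (10), it equals $E(\alpha,j)$.
2. Since $\omega_v\ge1/(3Ap)$ on $\mathbf a$, every rounding error there is at most $1/4$. Thus $\hat\alpha=\alpha$ and $Y(\hat\alpha)=\zeta^\alpha$.
3. The third sum gives $d_H(\mathbf c,\mathbf c^\alpha)\le\nu$. Hence $d_H(\mathbf c^*,\mathbf c^\alpha)<\theta/2$, and these two strings encode the same message.

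It follows that $\xi_j^\alpha=1$. So if $\xi_j^\alpha=0$, then $P>\nu$ under every attack.

We also have $P>\nu$ at every clean point. There $\mathbf c=0$ encodes the zero message, so it cannot be within $C\nu<\theta/2$ of the string $\mathbf c^*$ of a valid pair.

**Step 4: the ResNet.** Use the identities
$$|t|=\phi(t)+\phi(-t),\qquad\operatorname{dist}(t,\{0,1\})=|t|-2\phi(t-\tfrac12)+2\phi(t-1)$$
to write $P=\sum_\iota\lambda_\iota\phi(g_\iota)$. Each $g_\iota$ is an affine function of boundedly many variables, with bounded coefficients. In the terms from the third sum, $g_\iota$ also contains $\pm Y_v$, and $\lambda_\iota=1/N'$. The coefficients satisfy
$$\sum_\iota|\lambda_\iota|\le C,\qquad\sum_{\iota:\ v\text{ occurs in the affine part of }g_\iota}|\lambda_\iota|\le C\omega_v.\tag{13}$$

The state has two *output* coordinates, $2q+1$ *address* coordinates, $N(q+1)$ *scratch* coordinates, and one *test* coordinate for each $\iota$. The numbers of state and input coordinates used are both $\lesssim N$.

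Let $\beta,\tau>0$ with $\beta\le1$, and put $\mu=\beta^2/(T\sqrt N)$. By homogeneity it suffices to describe the network at $t_0=1$. Constants are implemented as multiples of $t_0$.

- **Input.** Layer 1 writes $x_0$ into both output coordinates and subtracts $\beta\tau\nu/2$ from the first. It writes $\beta$, $\beta(2t_v-\frac12)$ and $\beta(2t_v-\frac32)$ into the address coordinates. It writes $\tau\sqrt{|\lambda_\iota|}$ times the affine part of $g_\iota$ into test coordinate $\iota$.
- **Write.** For $i=1,\dots,T$, layer $i+1$ changes the scratch coordinates to $\mu(\langle s,\hat\alpha\rangle+1-e)$, for $s\in G_i$ and $0\le e\le q$. The required change is linear in the ReLUs of the address coordinates. Its matrix has $O(Nq^2)$ entries of size $O(q\mu/\beta)$, so its Frobenius norm is $\lesssim\beta/T$.
- **Read.** For $i=1,\dots,T$, layer $i+2$ also reads the ReLUs of the scratch coordinates. It adds the terms of (12) with $s\in G_i$, multiplied by $\pm\tau/\sqrt{N'}$, to the appropriate test coordinates. By (11), this matrix has spectral norm
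$$\frac{\sqrt2\,\tau}{\mu\sqrt{N'}}\|Z_i\|_2\|\vartheta\|\lesssim\frac{\tau\sqrt T}{\beta^2}.$$
- **Output.** Test coordinate $\iota$ now holds $\tau\sqrt{|\lambda_\iota|}\,g_\iota$. Layer $T+3$ adds its ReLU to the first output coordinate with weight $\beta\operatorname{sign}(\lambda_\iota)\sqrt{|\lambda_\iota|}$. By (13), this matrix has Frobenius norm $O(\beta)$. All later layers are zero.

For general $t_0>0$, the difference between the two outputs is
$$\beta\tau\,t_0\,\big(P(\bar t)-\nu/2\big).\tag{14}$$

**Step 5: norms and parameters.** Write $W_1=W_1^0+W_1'$, where $W_1^0$ copies $x_0$ into the two outputs. By (13), the test coordinates of $W_1'x$ have total squared norm at most
$$C\tau^2\Big(t_0^2+\sum_v\omega_vt_v^2\Big)\lesssim(\tau/\epsilon)^2\|x\|^2.$$
Put $\rho=\tau/\epsilon+\tau T^{3/2}/\beta^2$. Summing the estimates of Step 4, and using $\|\cdot\|_F\le\sqrt h\|\cdot\|_2$ for the terms that contain $\tau$, gives
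$$\|W_1'\|_2+\sum_{i\ge2}\|W_i\|_2\le\ell^{C_1}(\beta+\rho),\qquad\|W_1'\|_F+\sum_{i\ge2}\|W_i\|_F\le\ell^{C_1}(\beta+\sqrt h\,\rho)\tag{15}$$
for an absolute constant $C_1$.

Choose $\beta=\ell^{-C_1}/200$ and $\tau=5\gamma/(\Lambda\beta\nu)$. Since $\gamma/\Lambda\le2F/K$, we have $\tau\lesssim F/K$. Consequently there is an absolute constant $C_2$ such that $\rho\le\beta F/\sqrt h$ whenever
$$\max\{1/\epsilon,\ T^{3/2}\}\le\ell^{-C_2}K/\sqrt h.\tag{16}$$

The hypothesis on $\epsilon$ gives the first inequality in (16). Let $T$ be the largest power of two that satisfies the second inequality and $T\le d-3$. Let $N$ be the largest power of two not exceeding $h/\ell^{C_3}$, with $C_3$ large enough that all coordinates fit in width $h$. The hypotheses ensure that $T\ge1$ and $N\ge2$, and clearly $NT\le hK$. Moreover,
$$V=N^2T\ge\ell^{-C}h^2\min\{d,(K^2/h)^{1/3}\}\ge\ell^{-C}H(K).$$

With these choices, the two sums in (15) are at most $1/100$ and $F/100$. Since $\|W_1^0\|_2=\|W_1^0\|_F=\sqrt2$, we obtain
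$$\Pi(f)\le e^{0.01},\qquad\Lambda(f)\le2,\qquad F(f)\le1.02+F/50\le F.$$

No layer reads the output coordinates. All other coordinates are thus bounded by $e^{0.01}\|W_1'x\|\le0.02$ on attacked inputs. The second output equals $x_0\ge0.45$. So (14) is the margin of label 1 for every $k$.

Finally, multiply $W_1$ by $\Lambda/2$. This leaves $\Pi(f)$ and $F(f)$ unchanged and gives $\Lambda(f)\le\Lambda$. The margin is negative when $P=0$. When $P>\nu$, it exceeds $0.225\,\Lambda\beta\tau\nu>\gamma$. By Step 3, this proves (8) and the claim about clean margins.

**Step 6: the generalization gap.** Take the uniform distribution on the $V$ points. Given a sample, set $\xi_j^\alpha=1$ exactly when $x_{\alpha j}$ has empirical frequency below $1/V$. The resulting network has $L_\gamma(f)=0$. By (8), its gap $R_0(f)-\hat R_\gamma(f)$ equals the total variation distance $\mathrm{TV}$ between the empirical and uniform distributions.

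If $m\le V/2$, then $\mathrm{TV}\ge1/2$ always. If $V/2<m\le V$, then
$$\mathbb E\,\mathrm{TV}\ge(1-1/V)^m\ge\tfrac14\ge\tfrac17\sqrt{V/m}.$$
If $m>V$, let $X\sim\mathrm{Bin}(m,1/V)$. Its variance satisfies $\sigma^2\ge m/(2V)\ge1/2$, and its fourth central moment is at most $3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|X-\mathbb EX|\ge\sigma/\sqrt5$. Hence again
$$\mathbb E\,\mathrm{TV}=\frac V{2m}\,\mathbb E|X-\mathbb EX|\ge\tfrac17\sqrt{V/m}.$$
Changing one sample changes $\mathrm{TV}$ by at most $1/m$. In the last two cases, McDiarmid's inequality gives $\mathrm{TV}\ge\frac1{14}\sqrt{V/m}$ with probability at least $1-e^{-V/98}$. ∎

### A.4 Proof of Proposition 4

Let $\mathcal A_1$ be the linear functions of norm at most one. Let $\mathcal A_{i+1}$ be the absolutely convex hull of $\mathcal A_1\cup\frac14\phi(\mathcal A_i)$. These classes increase with $i$. Write $\mathfrak R$ for Rademacher complexity, defined with absolute values. The contraction inequality gives
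$$\mathfrak R(\mathcal A_{i+1})\le B/\sqrt m+\tfrac12\mathfrak R(\mathcal A_i),$$
so $\mathfrak R(\mathcal A_i)\le2B/\sqrt m$ for all $i$.

Let $w_1$ be the vector of row norms of $W_1$, and put $w_i=(I+4|W_i|)w_{i-1}$, where the absolute value is entrywise. By induction, coordinate $j$ of $z_i$ belongs to $w_{ij}\mathcal A_i$.

The hypotheses give $\|W_1\|_F\le2\Lambda$ and $\sum_{i\ge2}\|W_i\|_F\le\Pi(f)(F(f)-1)\le2$. Hence $\|w_d\|\le2e^8\Lambda$. The difference of the two scores thus lies in a fixed class of Rademacher complexity at most $CB\Lambda/\sqrt m$. The standard Rademacher bound for the $1/\gamma$-Lipschitz ramp loss completes the proof. ∎
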